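# The Exact Price of Model Selection in Generic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model selection in episodic Reinforcement Learning (RL) with an arbitrary state space and finitely many actions. The learner is given nested families $\mathcal P_1\subset\dots\subset\mathcal P_M$ of transition kernels whose log-densities are bounded and analytic in a finite-dimensional parameter. We assume no separability, gap, margin, eigenvalue or identifiability condition. We show that for *every* true kernel and *every* reward function, shifting each action's reward at each step by an arbitrarily small random constant makes $O(\log K)$ expected regret attainable over $K$ episodes. For almost every instance we also find the optimal constant. It equals $\kappa_{m^*}+c_M$, where the estimation term $\kappa_{m^*}$ depends only on the smallest correct family and $c_M$ is the Graves–Lai constant of the largest family. The price of model selection is therefore exactly $(c_M-c_{m^*})\log K$. Without the random shift, every rate above $\log K$ is attainable at almost every kernel with a unique optimal policy, and $\log K$ itself need not be.

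## 1 INTRODUCTION

In episodic reinforcement learning, an agent plays $K$ episodes in an unknown Markov decision process (MDP) and is judged by its regret against an optimal policy. When the state space is large, a model-based agent fits the transition kernel within a given family, and its regret grows with the size of that family (Ayoub et al., 2020). The family is usually chosen too large, because a small one may miss the truth.

In model selection, the agent receives nested families $\mathcal P_1\subset\dots\subset\mathcal P_M$. It competes with an oracle that knows the smallest family $\mathcal P_{m^*}$ containing the true kernel. Ghosh, Chowdhury and Ramchandran (2021) bound the regret by the oracle's $\tilde O(\sqrt K)$ guarantee plus an additive logarithmic cost. They require *separability*: every misspecified kernel must mispredict at every state-action pair. For linear kernels they instead assume a lower bound on the eigenvalues of the feature covariance. They leave the removal of separability open and expect some dependence on the largest family to be unavoidable. They also suggest that degenerate cases are unlikely when the rewards vary enough.

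Both of their conditions supply exploration for free. Without them, a wrong kernel can fit all the data produced by its own optimal policy (Borkar and Varaiya, 1979). There is a second obstacle. To determine an additive logarithmic cost, one must know the oracle's regret to within $o(\log K)$. On a continuous state space, actions can be arbitrarily close to tied, and it is not clear that this regret is logarithmic at all.

**Outline and Contributions:** Section 2 treats all analytic families, including overparameterized ones.

- For every true kernel and almost every shift of the rewards, data from the optimal policy control the likelihood of *all nearly optimal trajectories* (Lemma 1). This property replaces separability and eigenvalue conditions.
- On all these instances, one algorithm has $O(\log K)$ regret (Theorem 1). The true parameter may be a singular point of the family.
- At almost every instance its leading constant is $\kappa_{m^*}+c_M$, and no consistent algorithm does better (Theorem 2).
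- For unshifted rewards, an arbitrarily slowly growing extra factor suffices at almost every kernel with a unique optimal policy. It cannot be removed in general (Theorem 3).

Section 3 covers linear kernel MDPs of unknown sparsity, and gives an example in which the price grows linearly with the dimension of the largest family.

These results are asymptotic and instance-dependent. The algorithm knows $K$ and is not claimed to be computationally efficient. On the exceptional instances we prove only consistency, so our bounds do not replace worst-case bounds.

### 1.1 Related Work

**Model Selection in Online Learning:** Corralling and regret balancing need no separability, but they multiply the oracle's bound or worsen its exponent (Agarwal et al., 2017; Pacchiano et al., 2020; Lee et al., 2021). Some loss is unavoidable in the worst case (Marinov and Zimmert, 2021; Zhu and Nowak, 2022). Ghosh and Chowdhury (2022) obtain an additive cost under a local form of separability.

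**Instance-Optimal Regret:** Lai and Robbins (1985) and Graves and Lai (1997) identified the optimal cost of exploration. It is attained for finite decision sets (Dong and Ma, 2022), under a positive minimum gap (Wagenmaker and Foster, 2023), and in finite communicating MDPs (Boone, 2025). Our term $\kappa$ vanishes in the presence of a gap. The first two phases of our algorithm adapt the estimate-then-test scheme of Lattimore and Szepesvári (2017) and Dong and Ma (2022).

**RL with Function Approximation:** Logarithmic or constant regret is known for linear models under a uniform gap (He et al., 2021; Papini et al., 2021). For contextual bandits it is known under margin and diversity conditions (Goldenshluger and Zeevi, 2013; Bastani et al., 2021). Estimation costs of order $\log K$ appear in Goldenshluger and Zeevi (2013) and go back to Lai and Robbins (1979). Kannan et al. (2018) obtain diversity by perturbing every context, and Boone and Gaujal (2025) note that random rewards make a finite MDP nondegenerate. We perturb only one number per step and action, however large the state space is. Analytic geometry is a standard tool for singular statistical models (Watanabe, 2009).

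### 1.2 Preliminaries

**Notation:** We write $L=\log K$, and $A^\dagger$ for the pseudo-inverse of $A$. The constant $C$ may change from line to line. It may depend on the instance and on objects explicitly held fixed, but not on $K$. "Almost every" point of a polytope refers to Lebesgue measure on its affine hull.

**Regret Minimization in Episodic MDPs:** The state space is standard Borel, the horizon is $H$, and the action sets $\mathcal A_1,\dots,\mathcal A_H$ are finite. The initial distribution is known. The reward at step $h$ is known and equals
$$r_h(s,a)+\xi_{h,a},$$
where $r_h$ is bounded and measurable. We call the finite vector $\xi$ the *shift*. The kernels $P_\theta=(P_{\theta,h})_h$ depend on an unknown parameter $\theta$. Policies may be randomized and may depend on the history of the episode.

Let $J(\pi,\theta)$ be the value of $\pi$, and put
$$V(\theta)=\max_\pi J(\pi,\theta),\qquad \Delta(\pi,\theta)=V(\theta)-J(\pi,\theta).$$
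Let $V_{\theta,h}$ and $Q_{\theta,h}$ be the optimal value functions, and let $\pi_\theta$ be the greedy policy with a fixed tie-breaking rule. For a trajectory $x=(s_1,a_1,\dots,s_{H+1})$, the gaps under the true parameter are
$$g_h(x)=V_{\theta,h}(s_h)-Q_{\theta,h}(s_h,a_h),\qquad g=\sum_h g_h .$$
Then $\Delta(\pi,\theta)=\mathbb E^\pi_\theta\, g$. The regret is $R(K)=\sum_{k\le K}\Delta(\pi_k,\theta)$.

An algorithm is **consistent** if, for every parameter in the largest family and all $u,\alpha>0$, the expected number of episodes with $\Delta(\pi_k,\theta)>u$ is $O(K^\alpha)$. This is a gap-free form of the Lai–Robbins requirement, in the spirit of lenient regret (Merlis and Mannor, 2021). Every algorithm with subpolynomial regret on all instances is consistent.

## 2 GENERAL MDPs

Let $\Theta_1\subset\dots\subset\Theta_M=\Theta\subset\mathbb R^d$ be compact convex polytopes, and let $\mathcal P_m=\{P_\theta:\theta\in\Theta_m\}$. We identify kernels that give the same trajectory law under every policy. Let $m^*$ be the first index whose family contains the true kernel. We represent that kernel by a parameter $\theta\in\Theta_{m^*}$ and write $\pi^*=\pi_\theta$.

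**Assumption 1 (Analyticity).** There are reference transition kernels $\mu_h$ such that $P_{\theta,h}(\cdot|s,a)$ has a density $p_{\theta,h}(s'|s,a)$ with respect to $\mu_h(\cdot|s,a)$. For some open $U_0\subset\mathbb C^d$ containing $\Theta$, the function $\log p_{\theta,h}(s'|s,a)$ has a bounded, jointly measurable extension to $\theta\in U_0$ that is holomorphic in $\theta$.

Examples include linear kernels (Section 3) and softmax kernels computed by tanh networks with bounded inputs. Different parameters may give the same kernel. This matters for model selection, because a small network is a singular point of every wider family.

Let $\nu$ be the trajectory law under $\mu$ and uniformly random actions. Define
$$\ell_\theta(x)=\sum_h\log p_{\theta,h}(s_{h+1}|s_h,a_h),\qquad w^\pi(x)=\prod_h|\mathcal A_h|\,\pi_h(a_h|s_1,a_1,\dots,s_h).$$
The trajectory law of $\pi$ is $\mathbb P^\pi_\theta=w^\pi e^{\ell_\theta}\nu$. Mixing policies mixes their weights $w^\pi$ linearly. We also use
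$$D^\pi(\theta,\lambda)=\mathrm{KL}(\mathbb P_\theta^\pi\,\|\,\mathbb P_\lambda^\pi),\qquad d_\infty(\theta,\lambda)=\|\ell_\theta-\ell_\lambda\|_{L^\infty(\nu)}.$$

### 2.1 Algorithm: Adaptive Reinforcement Learning - Likelihood Ratio (`ARL-LR`)

**The Base Algorithm:** `GREEDY`$(\hat\Theta)$ starts with no data. In its $t$-th episode it plays $\pi_{\hat\theta_t}$, where $\hat\theta_t$ maximizes over $\hat\Theta$ the likelihood of its first $t-1$ trajectories.

**Our Approach:** Put $\varepsilon=1/\log L$. The routine `SELECT`$(n)$ plays uniformly for $n$ episodes and computes a maximum likelihood estimate $\tilde\theta\in\Theta$. It finds the first $\Theta_m$ that meets the ball $\{\lambda:d_\infty(\lambda,\tilde\theta)\le\varepsilon\}$, and returns their intersection as $\hat\Theta$.

A short run of `SELECT` is cheap, but it fails too often to be trusted for $K$ episodes. We protect it in two ways. A test rules out parameters with a noticeably higher optimal value, and an alarm stops `GREEDY` if its predictions are poor.

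> **Algorithm 1: `ARL-LR`**
>
> 1. **Select.** Run `SELECT`$(\lceil L^{1/2}\rceil)$ to get $\tilde\theta$ and $\hat\Theta$.
> 2. **Test.** Let $n_1=\lceil L^{1.1}\rceil$ and $\Lambda=\{\lambda\in\Theta:V(\lambda)\ge V(\tilde\theta)+\varepsilon\}$. Choose $\tilde\pi$ to maximize $J(\pi,\tilde\theta)$, up to $1/n_1$, subject to
> $$n_1D^\pi(\tilde\theta,\lambda)\ge(1+\varepsilon)L\quad\text{for all }\lambda\in\Lambda .$$
> Use the uniform policy if none is feasible. Play $\tilde\pi$ for $n_1$ episodes. If these data give $\sum_s(\ell_{\tilde\theta}-\ell_\lambda)(x_s)<L$ for some $\lambda\in\Lambda$, go to Phase 4.
> 3. **Exploit.** Run `GREEDY`$(\hat\Theta)$. Go to Phase 4 as soon as its trajectories satisfy
> $$W_t:=\max_{\lambda\in\Theta}\sum_{s\le t}(\ell_\lambda-\ell_{\hat\theta_s})(x_s)>L^3 .$$
> 4. **Fall back.** Run `SELECT`$(\lceil L^2\rceil)$, and then run `GREEDY` on the new $\hat\Theta$ until the end.

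### 2.2 Analysis of `ARL-LR`

A policy $\pi$ *covers* a trajectory $x$ if, for some $C_x<\infty$,
$$|\ell_\lambda(x)-\ell_{\lambda'}(x)|^2\le C_x\,D^\pi(\lambda,\lambda')\qquad\text{for all }\lambda,\lambda'\in\Theta.$$
Let $X_\pi$ be the set of trajectories that $\pi$ covers. It may include trajectories that $\pi$ never produces.

**Definition 1 (Regular instance).** The parameter $\theta$ is *regular* for the given rewards if the following hold.

- **(R1)** For all $u\ge0$, the $\nu$-probability that at some step two different actions both have gap at most $u$ is at most $Cu$.
- **(R2)** For some $\gamma>0$, $\nu$-almost every trajectory with $g(x)\le\gamma$ lies in $X_{\pi^*}$.

Condition (R1) is a margin condition. Condition (R2) says that the optimal policy reveals everything needed to compare nearly optimal actions. It need not reveal the whole parameter.

**Lemma 1 (Regularity is generic).** *For every $r$ and every $\theta\in\Theta$, the parameter $\theta$ is regular for almost every shift $\xi$. Moreover, for almost every $\xi$, almost every $\theta$ in each $\Theta_m$ is regular.*

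*Proof idea.* Analyticity implies that only countably many different sets $X_\pi$ exist. Suppose that trajectories outside one such set are arbitrarily close to optimal. Then, at every small scale, a fixed fraction of nearby shifts makes some of them optimal. By Lebesgue's density theorem, almost no shift that keeps the optimal trajectories inside the set has this property. Full proofs for this section are in Appendix A.

**Regret Bound:** The bound has two terms. For the first, let $[\theta]=\{\lambda\in\Theta:D^{\pi^*}(\theta,\lambda)=0\}$. The alternatives in family $j$ are
$$\mathrm{Alt}_j=\{\lambda\in[\theta]\cap\Theta_j:V(\lambda)>V(\theta)\}.$$
The Graves–Lai constant of that family is
$$c_j(\theta)=\inf\big\{n\Delta(\pi,\theta):\ n\ge0,\ \pi\text{ a policy},\ nD^\pi(\theta,\lambda)\ge1\ \ \forall\lambda\in\mathrm{Alt}_j\big\}.$$

For the second term, take all directions and gradients along $\Theta_m$. At almost every $\theta\in\Theta_m$ there is a matrix $G\succeq0$ (Lemma 5) such that
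$$\Delta(\pi^*,\theta+v)=\tfrac12v^\top Gv+o(|v|^2).\tag{1}$$
Let $I=\mathbb E_\theta^{\pi^*}[\nabla\ell_\theta\nabla\ell_\theta^\top]$ be the Fisher information of the optimal policy, which may be singular. Put
$$\kappa_m(\theta)=\tfrac12\operatorname{tr}(GI^\dagger).$$

**Theorem 1 (Cumulative regret of `ARL-LR`).** *Under Assumption 1, `ARL-LR` is consistent for every reward function. At every regular $\theta$ we have $c_M(\theta)<\infty$ and $\mathbb E_\theta R(K)=O(\log K)$. For each $m$, and almost every regular $\theta\in\Theta_m$ with $m^*=m$,*
$$\limsup_{K\to\infty}\frac{\mathbb E_\theta R(K)}{\log K}\le\kappa_{m}(\theta)+c_M(\theta).$$

**Theorem 2 (Matching lower bound).** *Under Assumption 1, fix any rewards and any consistent algorithm, which may know $K$. At every regular $\theta$ we have $\liminf_K\mathbb E_\theta R(K)/\log K\ge c_M(\theta)$. For each $m$ and almost every regular $\theta\in\Theta_m$,*
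$$\limsup_{K\to\infty}\frac{\mathbb E_\theta R(K)}{\log K}\ge\kappa_m(\theta)+c_M(\theta).$$

An oracle that is told $m^*$ need only be consistent on $\Theta_{m^*}$. Cutting the hierarchy at $m^*$ preserves regularity, so the two theorems give the oracle the optimal constant $\kappa_{m^*}+c_{m^*}$. Hence, at almost every instance,
$$\boxed{\ \text{price of model selection}=\big(c_M(\theta)-c_{m^*}(\theta)\big)\log K\ }$$
to leading order.

**Remark 1 (Dependence on the biggest class).** The larger families add nothing to the cost of estimation. They matter only through kernels that imitate the truth under $\pi^*$ while allowing a better policy. Separability, if imposed on the kernels of the larger families, excludes these and makes the price zero.

**Remark 2 (Why the two costs add).** In an MDP, a mistake caused by estimation error can lead to an informative state. One might hope to pay once for both estimation and exploration. Theorem 2 shows that this saves nothing at almost every instance.

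**Unshifted Rewards:** The last result shows what the random shift contributes. We say that $\theta$ has a *unique optimal policy* if the optimal action at each step is $\nu$-almost surely unique.

**Theorem 3 (Fixed rewards).**

*(a) Under Assumption 1, fix any rewards and any sequence $\omega_K\to\infty$. Some consistent algorithm has $\mathbb E_\theta R(K)=O(\omega_K\log K)$, for each $m$, at almost every $\theta\in\Theta_m$ that has $m^*=m$ and a unique optimal policy.*

*(b) There are a one-parameter family satisfying Assumption 1, a reward function, and a set of parameters of positive measure with the following property. On this set the optimal policy is unique, and every consistent algorithm has $\mathbb E_\theta R(K)/\log K\to\infty$.*

## 3 LINEAR KERNEL MDPs

In a linear kernel MDP, $P_{\theta,h}(\cdot|s,a)=\langle\phi_h(s,a,\cdot),\theta\rangle$ for a known vector $\phi_h$ of signed kernels. The parameters that give valid transition kernels form a convex set. Let $\Theta$ be any polytope in its relative interior.

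**Our approach:** For $S\subset\{1,\dots,d\}$, let $\Theta_S$ consist of the points of $\Theta$ supported on $S$. We list the nonempty sets $\Theta_S$ in order of $|S|$ and run `ARL-LR` on this list. Write $c(\theta)$ for the Graves–Lai constant of $\Theta$.

**Proposition 1 (Unknown sparsity).** *For every feature map, every $\theta\in\Theta$ and almost every shift, the expected regret is $O(\log K)$. For almost every shift, and almost every $\theta\in\Theta_S$ whose kernel occurs in no earlier set,*
$$\limsup_K\ \mathbb E_\theta R(K)/\log K=\kappa_S(\theta)+c(\theta).$$
*No consistent algorithm improves this constant on a set of positive measure.*

No eigenvalue condition is needed, and $\kappa_S$ involves only matrices of size at most $|S|$.

**Remark 3 (Dependence on the ambient dimension).** Let $H=2$ and let $s_1$ be uniform on $[0,1]$. Action $0$ pays $s_1$ and leads to state $0$. Action $j\in\{1,\dots,M\}$ pays nothing and leads to state $1$ with probability $\theta_j$, and otherwise to state $0$. At the second step there is a single action, which pays the state. Take
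$$\Theta_m=\{\theta\in[\tfrac14,\tfrac34]^M:\theta_j=\tfrac14\text{ for }j>m\}.$$
For almost every $\theta\in\Theta_1$, the optimal constant is
$$\frac{1-\theta_1}{2}+(M-1)\,\frac{\theta_1-1/4}{\mathrm{kl}(1/4,\theta_1)},$$
where $\mathrm{kl}$ is the Bernoulli divergence. The oracle pays only the first term. So the dependence on the largest family that Ghosh et al. (2021) anticipated is unavoidable for consistent algorithms.

# Appendix

## A DETAILS FOR SECTION 2

### A.1 Likelihoods in Analytic Families

We use the following published results.

- **Cartan's closure theorem** (Hörmander, 1990, §6.3). Let $\mathcal I$ be an ideal in the ring of holomorphic germs at a point $y$. If holomorphic functions with germs in $\mathcal I$ converge uniformly on a neighborhood of $y$, then the germ of the limit is in $\mathcal I$.
- **Subanalytic geometry** (Bierstone and Milman, 1988). The image of a compact polytope under a real-analytic map is a finite disjoint union of analytic submanifolds, called strata. The closure of a stratum meets no other stratum of equal or higher dimension.
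- **Łojasiewicz's inequality** (Bierstone and Milman, 1988). If $f$ is analytic near $\Theta$ and its zero set $Z$ in $\Theta$ is nonempty, then $|f|\ge\operatorname{dist}(\cdot,Z)^q/C$ on $\Theta$ for some $q$.
- **Alexandrov's theorem** (Evans and Gariepy, 1992, §6.4). A convex function has a second-order Taylor expansion almost everywhere.
- **Pinelis's inequality** (Pinelis, 1994). A martingale $Y_t$ in a Hilbert space, with $Y_0=0$ and increments bounded by $b$, satisfies $\mathbb P(\|Y_t\|\ge u)\le2e^{-u^2/(2tb^2)}$.

Define
$$\|\pi-\pi'\|=\int|w^\pi-w^{\pi'}|\,d\nu,\qquad N_\pi(\theta,\lambda)^2=\int w^\pi(\ell_\theta-\ell_\lambda)^2d\nu.$$
Note that $\int w^\pi d\nu=1$. We say that $\pi$ is *supported in* $X$ if $w^\pi=0$ almost everywhere off $X$. Three elementary facts are used throughout.

**(F1)** By Cauchy's estimates, the $\theta$-derivatives of $\ell_\theta(x)$ and $J(\pi,\theta)$ of any fixed order are uniformly bounded. Those of $J(\pi,\cdot)-J(\pi',\cdot)$ are $O(\|\pi-\pi'\|)$. In particular, $V$ is Lipschitz and $V+C|\cdot|^2$ is convex.

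**(F2)** With $y=\ell_\lambda-\ell_\theta$, we have $D^\pi(\theta,\lambda)=\int w^\pi e^{\ell_\theta}(e^y-1-y)\,d\nu$. Hence $D^\pi\asymp N_\pi^2$ uniformly. Pinsker's inequality gives
$$\Delta(\pi_\lambda,\theta)\le V(\theta)-V(\lambda)+C\sqrt{D^{\pi_\lambda}(\theta,\lambda)}.\tag{2}$$

**(F3)** We have $N_\pi\le d_\infty\le C|\theta-\lambda|$. The functions $J$, $V$ and $D^\pi$ are Lipschitz for $d_\infty$, uniformly in $\pi$. Integrating out later steps shows that almost every one-step log-density ratio is at most $2d_\infty$ in absolute value. By backward induction, $|Q_{\theta,h}-Q_{\lambda,h}|\le Cd_\infty$ almost everywhere. Thus $\pi_\lambda$ is supported in $\{g\le Cd_\infty(\theta,\lambda)\}$.

Fix a bounded open set $U$ with $\Theta\subset U$ and $\overline U\subset U_0$. Let $\mathcal H$ be the separable Hilbert space of square-integrable holomorphic functions on $U$. Convergence in $\mathcal H$ implies locally uniform convergence. Values and derivatives at points of $\Theta$ are bounded by $C\|f\|$.

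Write $\ell(x)\in\mathcal H$ for the function $\theta\mapsto\ell_\theta(x)$. By Montel's theorem, all the $\ell(x)$ lie in one compact subset of $\mathcal H$. Let
$$\mathcal H_\pi=\{f\in\mathcal H:\ |f(\lambda)-f(\lambda')|\le C_fN_\pi(\lambda,\lambda')\text{ on }\Theta^2\text{ for some }C_f\}.$$
By (F2), $X_\pi=\{x:\ell(x)\in\mathcal H_\pi\}$.

**Lemma 2 (Covering).** *For every policy $\pi$ the following hold.*

*(a) The subspace $\mathcal H_\pi$ is closed, and $|f(\lambda)-f(\lambda')|\le C_\pi\|f\|N_\pi(\lambda,\lambda')$ for all $f\in\mathcal H_\pi$.*

*(b) The policy $\pi$ is supported in $X_\pi$.*

*(c) There is $\rho_\pi>0$ such that $\|\pi'-\pi\|<\rho_\pi$ implies $N_\pi\le2N_{\pi'}$.*

*(d) There is an analytic map $\Psi$ into some $\mathbb R^n$ with $N_\pi(\lambda,\lambda')\asymp|\Psi(\lambda)-\Psi(\lambda')|$.*

*Moreover, the relation $N_\pi\asymp N_{\pi'}$ has countably many equivalence classes. In particular, there are countably many sets $X_\pi$.*

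*Proof.* (a) Fix $y\in\Theta^2$. Consider the holomorphic germs $F$ at $y$ that satisfy $|F|\le CN_\pi$, for some $C$, on a relative neighborhood of $y$ in $\Theta^2$. They form an ideal $\mathcal I_y$. By compactness, $f\in\mathcal H_\pi$ if and only if the germ of $f(\lambda)-f(\lambda')$ lies in $\mathcal I_y$ for every $y$. Cartan's theorem shows that this condition is closed.

The functionals $f\mapsto(f(\lambda)-f(\lambda'))/N_\pi(\lambda,\lambda')$, indexed by pairs with $N_\pi>0$, are pointwise bounded on $\mathcal H_\pi$. The uniform boundedness principle gives $C_\pi$. Pairs with $N_\pi=0$ satisfy the inequality by definition.

(b) For every measurable $E$, Cauchy–Schwarz gives $\int_E\ell(x)w^\pi d\nu\in\mathcal H_\pi$. So the projection of $\ell(x)w^\pi(x)$ onto $\mathcal H_\pi^\perp$ integrates to zero over every $E$. It therefore vanishes almost everywhere.

(c) By (a) and (b),
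$$N_\pi^2-N_{\pi'}^2\le\int(w^\pi-w^{\pi'})_+(\ell_\lambda-\ell_{\lambda'})^2d\nu\le C\|\pi-\pi'\|\,N_\pi^2 .$$

(d) Choose $x_1,\dots,x_n\in X_\pi$ such that the $\ell(x_i)$ form a $1/(2C_\pi)$-net of $\{\ell(x):x\in X_\pi\}$. Put $\Psi(\lambda)=(\ell_\lambda(x_i))_i$. Then
$$N_\pi\le\sup_{x\in X_\pi}|\ell_\lambda(x)-\ell_{\lambda'}(x)|\le|\Psi(\lambda)-\Psi(\lambda')|+N_\pi/2 .$$
The reverse comparison follows from (a).

Finally, suppose $\rho_\pi,\rho_{\pi'}>1/j$ and $\|\pi-\pi'\|<1/j$. Then $N_\pi\asymp N_{\pi'}$ by (c). Since $L^1(\nu)$ is separable, there are countably many classes. ∎

The algorithms optimize over policies only approximately. These choices can therefore be made measurably from a countable set that is dense among the policies supported in each $X_\pi$.

**Lemma 3 (Maximum likelihood).** *Fix $\pi$. Let $x_1,x_2,\dots$ be generated under $\theta$ by adaptively chosen policies that are supported in $X_\pi$ and lie within $\rho_\pi$ of $\pi$. Put*
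$$Y_t=\sum_{s\le t}\big(\ell(x_s)-\mathbb E[\ell(x_s)\mid\text{past}]\big).$$
*Almost surely, for all $\lambda\in\Theta$,*
$$\sum_{s\le t}(\ell_\lambda-\ell_\theta)(x_s)\le C\|Y_t\|N_\pi(\theta,\lambda)-tN_\pi(\theta,\lambda)^2/C.\tag{3}$$
*In particular, every $\lambda$ at least as likely as $\theta$ has $N_\pi(\theta,\lambda)\le C\|Y_t\|/t$. The estimate of `SELECT`$(n)$ satisfies $\mathbb P(d_\infty(\tilde\theta,\theta)>u)\le2e^{-nu^2/C}$.*

*Proof.* The left side of (3) equals $Y_t(\lambda)-Y_t(\theta)-\sum_sD^{\pi_s}(\theta,\lambda)$. Since $Y_t\in\mathcal H_\pi$, Lemma 2(a) bounds the first difference. Lemma 2(c) and (F2) bound the sum from below.

For the uniform policy, Lemma 2(a,b) gives $d_\infty\le CN_\pi$. Pinelis's inequality then gives the last claim. ∎

### A.2 Regular Instances (Proof of Lemma 1)

**1. Condition (R1):** Fix $h$, two actions $a\ne b$, and all coordinates of $\xi$ except $\xi_{h,a}$. Then
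$$Q_{\theta,h}(s_h,a)-Q_{\theta,h}(s_h,b)=\xi_{h,a}-Z(x),$$
where $Z$ does not depend on $\xi_{h,a}$. The distribution function of $Z$ under $\nu$ is differentiable at almost every $\xi_{h,a}$. At such a point, $\nu(|Z-\xi_{h,a}|\le u)\le Cu$ for all $u$. Fubini's theorem and a union over $(h,a,b)$ give (R1) for almost every $\xi$.

**2. Condition (R2):** List the sets $X_\pi$ as $X^{(1)},X^{(2)},\dots$. They do not depend on the rewards. Let $\Xi_j$ be the set of shifts for which $\nu(g=0,\ x\notin X^{(j)})=0$. Call $\xi\in\Xi_j$ *$j$-bad* if
$$\nu(g\le\gamma,\ x\notin X^{(j)})>0\qquad\text{for all }\gamma>0 .$$
We show that a $j$-bad shift is not a density point of $\Xi_j$.

Fix $\gamma$. There is a set $E$ of positive measure of trajectories that lie outside $X^{(j)}$, have $g\le\gamma$, and share one action sequence $(b_1,\dots,b_H)$. Put $k_h=4^{H-h+1}$. Consider the cube of perturbations $\zeta$ given by
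$$\zeta_{h,b_h}\in[(k_h-1)\gamma,\ k_h\gamma],\qquad \zeta_{h,a}\in[0,\gamma]\quad(a\ne b_h).$$
Adding $\zeta$ to $\xi$ raises $V_{\theta,h+1}$ by an amount between $0$ and $\sum_{h'>h}k_{h'}\gamma=(k_h-4)\gamma/3$. On $E$, the advantage of $b_h$ over any other action was at least $-\gamma$. It becomes at least
$$-\gamma+(k_h-1)\gamma-\gamma-(k_h-4)\gamma/3=(2k_h-5)\gamma/3>0 .$$
So the trajectories in $E$ become optimal, and $\xi+\zeta\notin\Xi_j$.

The cube has side $\gamma$ and lies within $4^H\gamma$ of the origin in the maximum norm. As $\gamma$ was arbitrary, $\xi$ is not a density point of $\Xi_j$. Hence the $j$-bad shifts form a null set.

Under (R1), $\{g=0\}$ is the support of $\pi^*$ up to a null set. By Lemma 2(a,b), $X_{\pi^*}$ is the smallest $X^{(j)}$ in which $\pi^*$ is supported. So (R2) holds exactly when $\xi$ is $j$-bad for no $j$. This proves the first claim. It also shows that regularity is jointly measurable in $(\theta,\xi)$, so Fubini's theorem gives the second. ∎

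From now on, write $N=N_{\pi^*}$ and $X=X_{\pi^*}$. Suppose the optimal policy is unique. Then $w^{\pi^*}$ takes the largest possible value on $\{g=0\}$ and vanishes elsewhere. Therefore, for all $u>0$,
$$\|\pi-\pi^*\|=2\int_{g>0}w^\pi d\nu\le C\,\nu(0<g\le u)+C\Delta(\pi,\theta)/u.\tag{4}$$
In particular, $\|\pi-\pi^*\|\to0$ as $\Delta(\pi,\theta)\to0$.

The next lemma removes the square root from (2).

**Lemma 4 (Regret is linear in information).** *Let $\theta$ be regular.*

*(a) For all $\pi$, $\|\pi-\pi^*\|\le C\sqrt{\Delta(\pi,\theta)}$ and $\int_{X^c}w^\pi d\nu\le C\Delta(\pi,\theta)$.*

*(b) There is $\varepsilon_0>0$ such that every $\lambda\in\Theta$ with $V(\lambda)\ge V(\theta)-\varepsilon_0$ satisfies*
$$\Delta(\pi_\lambda,\theta)\le C\,D^{\pi_\lambda}(\theta,\lambda).$$

*(c) The constant $c_M(\theta)$ is finite.*

*Proof.* (a) The first bound follows from (4) and (R1). The second follows from (R2) and Markov's inequality.

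(b) Put $\pi=\pi_\lambda$ and $D=D^\pi(\theta,\lambda)$. We may assume $D\le\varepsilon_0^2$, since $\Delta$ is bounded. For small $\varepsilon_0$, (2) and part (a) give $\|\pi-\pi^*\|<\rho_{\pi^*}$. Lemma 2(a,c) and (R2) then give
$$|\ell_\theta-\ell_\lambda|\le\delta:=C\sqrt D\qquad\text{almost everywhere on }\{g\le\gamma\}.$$

Let $\tau$ be the first step with $g_h>\gamma/H$, with $\tau=\infty$ if there is none. Condition on a history up to $s_h$ for which $\tau\ge h$. The following holds for almost every such history.

Continuing by $\pi^*$ keeps $g\le\gamma$. Integrating over that continuation shows that the log-likelihood ratio of the history is at most $\delta$ in absolute value. So every continuation with $\tau=\infty$ has conditional log-likelihood ratio at most $2\delta$ in absolute value. Applying this to $\pi^*$ gives $V_{\lambda,h}(s_h)\ge V_{\theta,h}(s_h)-C\delta$.

Let $V^\pi_{\theta,h}$ be the value function of $\pi$. Since $\pi$ is optimal for $\lambda$,
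$$g_h\le V_{\theta,h}(s_h)-V^\pi_{\theta,h}(s_h)\le C\delta+V^\pi_{\lambda,h}(s_h)-V^\pi_{\theta,h}(s_h)\le C\delta+C\,\mathrm{TV}_h .$$
Here $\mathrm{TV}_h$ is the total variation distance between the laws of the continuation under $(\pi,\theta)$ and $(\pi,\lambda)$. We bound it in two ways. All probabilities below are under $\mathbb P_\theta^\pi$.

First, $\mathrm{TV}_h^2$ is at most the conditional KL divergence, whose expectation is at most $D$ by the chain rule. On $\{\tau=h\}$ we have $\mathrm{TV}_h\ge1/C$, because $\delta$ is small. Hence $\mathbb P(\tau\le H)\le CD$.

Second, $\mathrm{TV}_h\le2\delta+q_h$, where $q_h$ is the conditional probability that $\tau\le H$. So on $\{\tau\ge h\}$, either $g_h\le Cq_h$ or $g_h\le C\delta$. By (R1),
$$\mathbb E g_h\le C\,\mathbb P(\tau\le H)+C\delta\,\mathbb P(0<g_h\le C\delta)\le CD+C\delta^2 .$$
Summing over $h$ proves (b).

(c) Suppose $\lambda\in[\theta]$ and $d_\infty(\theta,\lambda)$ is small. By (F3) and (R2), $\pi_\lambda$ is supported in $X$, where $\ell_\lambda=\ell_\theta$. Thus $V(\lambda)=J(\pi_\lambda,\theta)\le V(\theta)$. It follows that $d_\infty(\theta,\cdot)$ is bounded away from zero on $\mathrm{Alt}_M$. So is the divergence of the uniform policy, which is therefore feasible for a finite $n$. ∎

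### A.3 Smooth Parameters

Call $\theta\in\Theta_m$ *smooth* if it is a relative interior point, (1) holds, and the following condition is met.

> **(S)** For every $\lambda\in\Theta_m$ with $N(\theta,\lambda)$ small enough, there is $v\in\operatorname{range}(I)$ with $|v|\le CN(\theta,\lambda)$ and $N(\lambda,\theta+v)=0$.

In that case $\ell_\lambda=\ell_{\theta+v}$ on $X$, even if $\lambda$ is far from $\theta$.

**Lemma 5.** *For any rewards, almost every $\theta\in\Theta_m$ is smooth.*

*Proof.* By (F1) and Alexandrov's theorem, $V$ has a second-order expansion along $\Theta_m$ almost everywhere. The function $V-J(\pi^*,\cdot)$ is nonnegative and vanishes at $\theta$. This gives (1).

By Lemma 2, it suffices to prove (S) for each of countably many maps $\Psi$, at almost every $\theta$ for which $N\asymp|\Psi(\cdot)-\Psi(\cdot)|$. Let $k$ be the maximal rank of $d\Psi$ along $\Theta_m$. By analyticity, the rank equals $k$ almost everywhere.

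The set $\Gamma=\Psi(\Theta_m)$ has dimension $k$. Let $\Gamma_0$ be the union of its strata of lower dimension. Near a point of rank $k$, the map $\Psi$ is a submersion onto a $k$-manifold. Hence $\Psi^{-1}(\Gamma_0)$ is null in $\Theta_m$.

At any remaining interior point $\theta$ of rank $k$, the set $\Gamma$ is a $k$-manifold near $\Psi(\theta)$. The comparison between $N$ and $\Psi$ gives $\ker d\Psi(\theta)=\ker I$. So $v\mapsto\Psi(\theta+v)$ is a diffeomorphism from a neighborhood of $0$ in $\operatorname{range}(I)$ onto a neighborhood of $\Psi(\theta)$ in $\Gamma$. This is (S). ∎

At a smooth point, (1) and (F1) give, for every policy $\pi$ and some vector $\beta_\pi$,
$$\Delta(\pi,\theta+v)=\Delta(\pi,\theta)+\beta_\pi^\top v+\tfrac12v^\top Gv+o(|v|^2)+O(\|\pi-\pi^*\|\,|v|^2).\tag{5}$$
The error terms are uniform in $\pi$.

### A.4 Regret Bound of `ARL-LR` (Proof of Theorem 1)

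Let $K$ be large. Call a run of `SELECT` *accurate* if $d_\infty(\tilde\theta,\theta)\le L^{-1/5}$. By Lemma 3, the run in Phase 1 is inaccurate with probability at most $2e^{-L^{0.1}/C}$. The run in Phase 4 is inaccurate with probability at most $1/K$.

The families before $m^*$ are compact, so they have positive $d_\infty$-distance from $\theta$. After an accurate run, therefore,
$$\{\lambda\in\Theta_{m^*}:|\lambda-\theta|\le\varepsilon/C\}\subset\hat\Theta\subset\{\lambda\in\Theta_{m^*}:d_\infty(\lambda,\theta)\le2\varepsilon\}.\tag{6}$$
In a run of `GREEDY`, write $\pi_t=\pi_{\hat\theta_t}$ and $D_t=D^{\pi_t}(\theta,\hat\theta_t)$.

**1. Consistency:** Condition on any outcome of Phase 1. If $\theta\in\Lambda$, the test passes with probability at most $e^{-L}=1/K$, by Markov's inequality for the likelihood ratio. If $\theta\notin\Lambda$, every $\lambda\in\hat\Theta$ has $V(\lambda)\ge V(\theta)-C\varepsilon$.

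The increment $(\ell_\theta-\ell_{\hat\theta_t})(x_t)$ has conditional mean $D_t$. By the alarm rule, the sum of these increments over Phase 3 is at most $L^3+C$. Optional stopping gives
$$\mathbb E\sum_{t\in\text{Phase 3}}D_t\le L^3+C.\tag{7}$$
Fix $u>0$. By (2), when $\theta\notin\Lambda$, an episode of Phase 3 with $\Delta>u$ has $D_t\ge u^2/C$. After an accurate run in Phase 4, all policies are $C\varepsilon$-optimal. The remaining episodes number $O(L^2)$. So the expected number of episodes with $\Delta>u$ is $O(L^3)$.

For the rest of the proof, let $\theta$ be regular.

**2. `GREEDY` after an accurate run:** By (6), (F3) and (R2), every $\pi_t$ is supported in $X$. By Lemma 4(a), $\|\pi_t-\pi^*\|\le C\sqrt\varepsilon$. Lemma 3 applies with $\pi=\pi^*$ and gives
$$N(\theta,\hat\theta_{t+1})\le C\|Y_t\|/t.\tag{8}$$
Lemma 2(a) gives $D_{t+1}\le CN(\theta,\hat\theta_{t+1})^2$. Since $\mathbb E\|Y_t\|^2\le Ct$, we get $\mathbb E\sum_{t\le K}D_t\le CL$. By Lemma 4(b), $K$ episodes of `GREEDY` have expected regret $O(L)$.

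Consequently, Phase 4 costs $O(L^2)$ in expectation once it is entered. By (7) and Lemma 4(b), the whole algorithm costs $O(L^3)$ conditionally on any outcome of Phase 1. So an inaccurate Phase 1 contributes $o(1)$. From here on, assume that Phase 1 is accurate.

**3. The alarm:** By (3),
$$W_t\le C\|Y_t\|^2/t+\sum_{s\le t}(\ell_\theta-\ell_{\hat\theta_s})(x_s).$$
The first term exceeds $L^3/2$ for some $t\le K$ with probability at most $2Ke^{-L^3/C}$. The increments of the second have conditional mean $D_s$ and conditional variance at most $CD_s$. By Doob's inequality, its maximum has expectation $O(L)$. So the alarm has probability $O(L^{-2})$ and contributes $O(1)$ regret.

**4. The test:** Fix $\eta>0$. Choose $(n,\pi)$ such that
$$nD^\pi(\theta,\cdot)\ge1+2\eta\ \text{ on }\mathrm{Alt}_M,\qquad n\Delta(\pi,\theta)\le(1+2\eta)(c_M+\eta).$$
Let $\pi'$ play $\pi$ with probability $nL/n_1$ and $\pi^*$ otherwise. Every $\lambda\in\Lambda$ has $V(\lambda)\ge V(\theta)+\varepsilon/2$. There are two cases.

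- If $\lambda$ is within $\varepsilon^2$ of some $\lambda_0\in[\theta]$, then $\lambda_0\in\mathrm{Alt}_M$. Hence $n_1D^{\pi'}(\theta,\lambda)\ge(1+\eta)L$.
- Otherwise, Łojasiewicz's inequality gives $D^{\pi^*}(\theta,\lambda)\ge\varepsilon^{C}$. Hence $n_1D^{\pi'}(\theta,\lambda)\ge n_1\varepsilon^C/2\ge(1+\eta)L$.

Replacing $\theta$ by $\tilde\theta$ changes $n_1D$ and $n_1J$ by $O(L^{0.9})$. Thus $\pi'$ is feasible, and Phase 2 has regret at most $(1+2\eta)(c_M+\eta)L+O(L^{0.9})$.

Let $Y_{n_1}$ be the $\mathcal H$-valued martingale of Phase 2. Uniformly over $\lambda\in\Lambda$, the test statistic is at least
$$(1+\varepsilon)L-O(L^{0.9})-C\|Y_{n_1}\|.$$
Since $\varepsilon L\gg L^{0.9}$, the test fails with probability at most $2e^{-L^{0.7}/C}$.

So the total expected regret is at most $(c_M+o(1))L$ plus that of `GREEDY` after an accurate run. This proves the $O(\log K)$ bound at every regular $\theta$.

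**5. The constant for `GREEDY`:** Suppose now that $\theta$ is also smooth in $\Theta_{m^*}$. The episodes with $t<\sqrt L$ cost $o(L)$. The events $\|Y_t\|>t^{2/3}$ have summable probabilities and cost $O(1)$. Consider $t\ge\sqrt L$ with $\|Y_t\|\le t^{2/3}$. All the $o(\cdot)$ terms below are uniform in $t$ as $K\to\infty$.

By (S) and (8), $\hat\theta_{t+1}$ agrees on $X$ with some $\theta+v$, where
$$v\in\operatorname{range}(I),\qquad |v|\le C\|Y_t\|/t=o(\varepsilon).$$
By (6), $\theta+v$ is a relative interior point of $\hat\Theta$, and it also maximizes the likelihood. So the gradient of the log-likelihood vanishes there.

Let $S_t=\sum_{s\le t}\nabla\ell_\theta(x_s)$. The Hessian of the log-likelihood at $\theta$ is $-t(I+O(\sqrt\varepsilon))+O(\|Y_t\|)$. Taylor's formula therefore gives
$$v=I^\dagger S_t/t+o(|v|).$$

Both $\pi_{t+1}$ and $\pi_{\theta+v}$ are supported in $X$, where the two parameters agree. Hence $\pi_{t+1}$ is optimal for $\theta+v$. Apply (5) at $v$, where its left side is zero, and at $(1+\eta)v$, where it is nonnegative. Eliminating $\beta^\top v$ gives
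$$\Delta(\pi_{t+1},\theta)\le\tfrac{1+\eta}{2}\,v^\top Gv+o(|v|^2).$$
Finally, $\mathbb E S_tS_t^\top=t(I+o(1))$. So this episode contributes at most $((1+\eta)\kappa_{m^*}+o(1))/t$ in expectation. Sum over $t$, let $\eta\to0$, and apply Lemma 5. ∎

### A.5 Lower Bound (Proof of Theorem 2)

We subtract the cost of exploration from the regret by means of a dual solution, and show that the remainder still pays for estimation. For a bounded measurable function $b$ of the trajectory, put
$$\langle b,\pi\rangle=\int b\,w^\pi d\nu,\qquad \Delta_b(\pi,\theta)=\Delta(\pi,\theta)-\langle b,\pi\rangle.$$
The next proof uses the translation argument behind the almost-everywhere efficiency theorems of statistics (van der Vaart, 1998, Chapter 8).

**Lemma 6 (Cost of estimation).** *Fix $b$, $\eta>0$, $m$ and any algorithm. For almost every regular $\theta\in\Theta_m$ that satisfies*
$$\Delta_b(\pi,\theta)\ge\eta\Delta(\pi,\theta)\quad\text{for all }\pi,\tag{9}$$
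*we have $\limsup_K L^{-1}\,\mathbb E_\theta\sum_{k\le K}\Delta_b(\pi_k,\theta)\ge\kappa_m(\theta)$.*

*Proof.* Suppose not. Then there are $\alpha>0$, $K_0$, and a set $A\subset\Theta_m$ of positive measure with the following properties. Its points are regular, smooth and satisfy (9). The function $\kappa_m$ is bounded on $A$, and
$$\mathbb E_\theta\sum_{k\le K}\Delta_b(\pi_k,\theta)\le(\kappa_m(\theta)-\alpha)L\qquad(\theta\in A,\ K\ge K_0).\tag{10}$$

Fix a density point $\theta\in A$ and any sequence of integers $t=t(K)\in[L^2,K]$. Let $\varphi$ be the Gaussian law $\mathcal N(0,\sigma^2\mathrm{Id})$ on the directions of $\Theta_m$. Put $\theta_v=\theta+v/\sqrt t$ and $\Sigma=(I+\sigma^{-2}\mathrm{Id})^{-1}$. We claim that
$$\liminf_K\int\mathbf 1_A(\theta_v)\;t\,\mathbb E_{\theta_v}\Delta_b(\pi_t,\theta_v)\,\varphi(dv)\ge\tfrac12\operatorname{tr}(G\Sigma).\tag{11}$$

*The claim contradicts (10).* Integrate (11) over $\theta\in A$, using Fatou's lemma and the translation invariance of Lebesgue measure. Then let $\sigma\to\infty$, so that $\operatorname{tr}(G\Sigma)$ increases to a limit of at least $\operatorname{tr}(GI^\dagger)$. This gives
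$$\liminf_K\ \min_{L^2\le t\le K}\int_At\,\mathbb E_\theta\Delta_b(\pi_t,\theta)\,d\theta\ge\int_A\kappa_m\,d\theta .$$
Since $\sum_{L^2\le t\le K}1/t=(1-o(1))L$, this contradicts (10).

*Reduction of the claim.* By (9) and (10), the regret at $\theta$ is $O(L)=o(t)$. By Lemma 4(a), the conditional Fisher informations of the first $t-1$ episodes average to $I$ in probability. By Taylor's formula, the log-likelihood ratio of $\theta_v$ to $\theta$ on those episodes is at least
$$\psi_t(v;Z_t,I_t):=v^\top Z_t-\tfrac12v^\top I_tv-C|v|^3/\sqrt t .$$
Here $Z_t$ is the score divided by $\sqrt t$, and $I_t$ is minus the Hessian divided by $t$. The martingale central limit theorem gives $(Z_t,I_t)\Rightarrow(Z,I)$ with $Z\sim\mathcal N(0,I)$.

After a change of measure, the integral in (11) is at least $\mathbb E_\theta\Phi_t(Z_t,I_t)$, where
$$\Phi_t(z,I')=\inf_\pi\int\mathbf 1_A(\theta_v)\,t\Delta_b(\pi,\theta_v)\,e^{\psi_t(v;z,I')}\varphi(dv).$$
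Note that $\mathbb E e^{v^\top Z-v^\top Iv/2}=1$. By Skorokhod's representation and Fatou's lemma, it suffices to show that for deterministic $(z_t,I_t)\to(z,I)$,
$$\liminf\Phi_t(z_t,I_t)\ge\tfrac12\operatorname{tr}(G\Sigma)\int e^{v^\top z-v^\top Iv/2}\varphi(dv).\tag{12}$$

*Proof of (12).* Take any deterministic policies $\pi_t$. Pass to a subsequence along which their integrals tend to the lower limit. Since $\theta$ is a density point, we may also assume that $\mathbf 1_A(\theta_v)\to1$ for almost every $v$.

If $t\Delta_b(\pi_t,\theta_v)\to\infty$ for almost every $v$, Fatou's lemma finishes the proof. Otherwise, along a further subsequence, it is bounded at some $v_1$ with $\theta_{v_1}\in A$. By (9), $t\Delta(\pi_t,\theta_{v_1})$ is bounded as well. Hence $\Delta(\pi_t,\theta)\to0$ and $\|\pi_t-\pi^*\|\to0$.

By (5), $t\Delta(\pi_t,\theta_v)$ is an affine function of $v$ plus $\frac12v^\top Gv+o(1)$, uniformly on compact sets. It is nonnegative and bounded at $v_1$, so the affine part has bounded slope. The function $t\Delta_b(\pi_t,\theta_v)$ differs from it by a constant and is also bounded at $v_1$. Along a subsequence, it therefore converges to a nonnegative quadratic with Hessian $G$.

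The measure $e^{v^\top z-v^\top Iv/2}\varphi(dv)$ is a multiple of a Gaussian with covariance $\Sigma$. Under that Gaussian, the mean of the quadratic is at least $\frac12\operatorname{tr}(G\Sigma)$. Fatou's lemma gives (12). ∎

To prove Theorem 2, fix a regular $\theta$ and a rational $\eta\in(0,1/2)$.

**1. Change of measure:** Let $\lambda\in\mathrm{Alt}_M$. Then $J(\pi^*,\lambda)=V(\theta)<V(\lambda)$. By (4), there is $u>0$ such that no policy is $u$-optimal for both $\theta$ and $\lambda$.

Let $E$ be the event that more than half of the episodes are $u$-optimal for $\theta$. Consistency gives $\mathbb P_\theta(E)\to1$ and $\mathbb P_\lambda(E)\le K^{-1+o(1)}$. By the chain rule and data processing,
$$\mathbb E_\theta\sum_kD^{\pi_k}(\theta,\lambda)\ge\mathbb P_\theta(E)\log\frac1{\mathbb P_\lambda(E)}-\log2\ge(1-o(1))L.\tag{13}$$

**2. Duality:** For $\lambda,\lambda'\in[\theta]$ we have $\ell_\lambda=\ell_{\lambda'}$ on $X$. Lemma 4(a) therefore gives
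$$|D^\pi(\theta,\lambda)-D^\pi(\theta,\lambda')|\le C\Delta(\pi,\theta)\,|\lambda-\lambda'|.$$
So keeping only the constraints from a fine enough finite net $\{\lambda_j\}\subset\mathrm{Alt}_M$ lowers $c_M$ by at most $\eta$.

As $(n,\pi)$ varies, the vectors $\big(n\Delta(\pi,\theta),(nD^\pi(\theta,\lambda_j))_j\big)$ form a convex cone. The uniform policy is strictly feasible for large $n$. Lagrange duality gives weights $q_j\ge0$ with
$$\sum_jq_j\ge c_M-\eta,\qquad \sum_jq_jD^\pi(\theta,\lambda_j)\le\Delta(\pi,\theta)\quad\text{for all }\pi.$$
Put $b_0=\sum_jq_je^{\ell_\theta}(\ell_\theta-\ell_{\lambda_j})$, with $b_0=0$ if there are no alternatives. This function vanishes on $X$. Together with (13), we obtain
$$0\le\langle b_0,\pi\rangle\le\Delta(\pi,\theta),\qquad \liminf_K\frac1L\,\mathbb E_\theta\sum_k\langle b_0,\pi_k\rangle\ge c_M-\eta.\tag{14}$$
Letting $\eta\to0$ proves the first claim of the theorem.

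**3. Adding the costs:** The function $b_0$ depends on $\theta$, while Lemma 6 needs a fixed function. Finite sums $\sum_jq_je^{\ell_{\theta'}}(\ell_{\theta'}-\ell_{\lambda_j})$, with arbitrary weights and parameters, form a separable set in the supremum norm. For each $X^{(i)}$, choose a countable dense subset of those sums that vanish on $X^{(i)}$. Let $\mathcal B$ be the union of these subsets. Outside one null set of parameters, Lemma 6 applies to all $b\in\mathcal B$ and all rational $\eta$.

By Lemma 4(a), there is $b\in\mathcal B$, vanishing on $X$, such that
$$|\langle b-(1-2\eta)b_0,\pi\rangle|\le\eta\Delta(\pi,\theta)\qquad\text{for all }\pi.$$
By (14), this implies
$$\eta\Delta(\pi,\theta)\le\Delta_b(\pi,\theta)\le(1+\eta)\Delta(\pi,\theta)-(1-2\eta)\langle b_0,\pi\rangle.$$
Sum over the episodes and use Lemma 6 and (14):
$$(1+\eta)\limsup_K\frac{\mathbb E_\theta R(K)}{L}\ge\kappa_m+(1-2\eta)(c_M-\eta).$$
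Let $\eta\to0$. ∎

### A.6 Fixed Rewards (Proof of Theorem 3)

**Part (a):** Condition (R2) may now fail, so we restrict the agent to the *least informative* nearly optimal policies. We may assume $\omega=\omega_K\le L$.

Run `SELECT`$(\lceil\omega L\rceil)$ with radius $\varepsilon=\omega^{-1/4}$, and put $\hat\Pi=\{\pi:\Delta(\pi,\tilde\theta)<\varepsilon\}$. Let $\hat X$ be the smallest of the sets $X_\pi$ with $\pi\in\hat\Pi$, or the whole trajectory space if there is no smallest. Then run `GREEDY`$(\hat\Theta)$ with one change: maximize $J(\pi,\hat\theta_t)$, up to $1/K$, over the policies in $\hat\Pi$ that are supported in $\hat X$.

By Lemma 3, $d_\infty(\tilde\theta,\theta)\le\omega^{-1/3}$ with probability at least $1-1/K$. On this event, (6) holds, $\pi^*\in\hat\Pi$, and every member of $\hat\Pi$ is $2\varepsilon$-optimal. This proves consistency.

Suppose $\theta$ is smooth and has a unique optimal policy. By (4), all of $\hat\Pi$ lies within $\rho_{\pi^*}$ of $\pi^*$ for large $K$. Lemma 2(c) gives $X_\pi\supset X$ for all $\pi\in\hat\Pi$, so $\hat X=X$.

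By Lemma 3 and (S), the estimate after $t$ episodes agrees on $X$ with some $\theta+v$, where $|v|\le C\varepsilon$ and $\mathbb E|v|^2\le C/t$. The policy $\pi^*$ is available, so the chosen policy $\pi$ satisfies
$$\Delta(\pi,\theta+v)\le\Delta(\pi^*,\theta+v)+1/K\le C|v|^2+1/K .$$
Applying (5) at $v$ and at $2v$ gives
$$\Delta(\pi,\theta)\le2\Delta(\pi,\theta+v)-\Delta(\pi,\theta+2v)+C|v|^2\le C|v|^2+2/K .$$
So the episodes after `SELECT` cost $O(L)$, and the total is $O(\omega L)$.

**Part (b):** Let $\Theta=[0,1]$. Let $F\subset\Theta$ be a closed, nowhere dense set of positive measure that contains $0$ and $1$. Denote its complementary intervals by $(\alpha_j,\beta_j)$, $j\ge1$.

The initial state is $j$ with probability $2^{-j}$. Each of two actions leads to a state in $\{0,1\}$, which is then paid as the reward. The probability of reaching $1$ is
$$\tfrac12\ \text{ under action }0,\qquad \tfrac12+4^{-j}(\theta-\alpha_j)(\beta_j-\theta)\ \text{ under action }1 .$$
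Assumption 1 holds for this family.

By the Borel–Cantelli lemma, for almost every $\theta\in F$ there is $C$ such that $\theta$ is at distance at least $2^{-j}/C$ from both $\alpha_j$ and $\beta_j$, for all $j$. Then action $0$ is uniquely optimal, and action $1$ has gap at least $16^{-j}/C$ in state $j$. The divergence between $\theta$ and $\lambda$ for that state and action is at most $C16^{-j}|\theta-\lambda|^2$. Hence
$$D^\pi(\theta,\lambda)\le C|\theta-\lambda|^2\Delta(\pi,\theta)\qquad\text{for all }\pi,\lambda.$$
Every $\lambda\notin F$ is an alternative, and the proof of (13) used only the uniqueness of the optimal policy. So $\liminf_K\mathbb E_\theta R(K)/L\ge1/(C|\theta-\lambda|^2)$. Since $F$ is nowhere dense, we may let $\lambda\to\theta$. ∎

## B DETAILS FOR SECTION 3

### B.1 Proof of Proposition 1

Work in the affine hull of the valid parameters. Choose $\rho>0$ such that the closed $\rho$-neighborhood of $\Theta$ consists of valid parameters. For $\theta\in\Theta$ and a unit direction $v$, both $P_\theta\pm\rho\langle\phi,v\rangle$ are nonnegative. So $|\langle\phi,v\rangle|\le P_\theta/\rho$, and
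$$P_{\theta'}\le(1+\operatorname{diam}(\Theta)/\rho)\,P_\theta\qquad\text{for all }\theta,\theta'\in\Theta.$$
Take $\mu=P_{\theta_0}$ for any $\theta_0\in\Theta$. The densities are affine in $\theta$, have bounded coefficients, and are bounded away from zero on $\Theta$. Their logarithms therefore extend boundedly to one common complex neighborhood. Thus Assumption 1 holds.

The proofs in Appendix A use nestedness only through the fact that the last set contains all the others. This is true for the list of sets $\Theta_S$. The proposition now follows from Lemma 1 and Theorems 1 and 2. ∎

### B.2 The Example in Remark 3

Let $\theta\in\Theta_1$ with $\frac14<\theta_1<\frac34$. The optimal policy takes action $1$ when $s_1<\theta_1$ and action $0$ otherwise. Condition (R1) holds because $s_1$ is uniform.

A trajectory with $g<\theta_1-\frac14$ uses action $0$ or $1$, so its log-likelihood is a Lipschitz function of the first coordinate alone. Also, $D^{\pi^*}(\lambda,\lambda')\ge|\lambda_1-\lambda_1'|^2/C$. Hence (R2) holds.

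Direct calculation gives $G=1$ and $I=1/(1-\theta_1)$, so $\kappa_1=(1-\theta_1)/2$. There are no alternatives in $\Theta_1$, so $c_1=0$.

The alternatives in $\Theta_M$ have $\lambda_1=\theta_1$ and $\lambda_j>\theta_1$ for some $j\ge2$. A pair $(n,\pi)$ is therefore feasible exactly when
$$n\,\mathbb P^\pi(a_1=j)\,\mathrm{kl}(\tfrac14,\theta_1)\ge1\qquad\text{for every }j\ge2 .$$
Each play of such an action costs at least $\theta_1-\frac14$, with equality when $s_1\le\theta_1$. This gives the stated value of $c_M$. ∎
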